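\documentclass{article}
\usepackage{amsmath,amssymb,bm,amsthm}
\usepackage[margin=2.5cm]{geometry}

\def\ab{{\bm{a}}}
\def\Xb{{\bm{X}}}
\def\Zb{{\bm{Z}}}
\def\xb{{\bm{x}}}
\def\epb{{\bm{\varepsilon}}}
\def\etab{{\bm{\eta}}}
\def\E{\operatorname{E}}
\def\Prob{\operatorname{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An elementary proof of asymptotically exact anomaly detection\\ in multivariate Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turčičová and Martinková detect sparse mean shifts in a Gaussian sample with unknown covariance by thresholding the $\ell_1$-norms of the standardized observations. Their main theorem states that the expected number of errors vanishes once the shift exceeds an explicit level. We prove this theorem in about a page, using a union bound, a fourth moment and the recursion that defines the Cholesky factor. The proof needs weaker moment assumptions, gives the exact order of the risk, and shows that the tuning parameter can be set to zero. We also show that the result covers the Huber-type covariance estimator computed from contaminated data, and we correct the accompanying impossibility theorem.
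\end{abstract}

\bigskip
\noindent\textit{Keywords:} exact detection, Hamming risk, union bound, Cholesky factor, Huber covariance estimator

\section{Introduction}

Suppose that about $n^{1-\beta}$ out of $n$ Gaussian observations have a shifted mean. Detection of these anomalies is called \emph{exact} if the expected number of wrongly classified observations tends to zero. For univariate data with unit variance, the critical size of the shift is $(1+\sqrt{1-\beta})\sqrt{2\log n}$, and above it a threshold close to $\sqrt{2\log n}$ succeeds (see \cite{BIS,BNST,GS}). Vector observations with known noise covariance are studied in \cite{BMNT}.

Turčičová and Martinková \cite{TM} extended the thresholding rule to $p$-variate data with unknown covariance. Their main result is \cite[Theorem~2]{TM}, numbered 2.2 in their Appendix, and theirs is the only proof of it that we know. It splits the risk into four terms. Two are bounded by the Gaussian concentration inequality. The other two require Rosenthal's inequality and a lemma on inverse Cholesky factors. That lemma rests on polar decompositions, Weyl's inequality, and perturbation theorems for the matrix square root, the inverse and the Cholesky factorization.

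The proof given here uses none of these tools. We do not follow the estimation error through each observation. Instead, we compare the estimated distance with the true one \emph{as norms}: outside a single event of probability $o(1/n)$, they agree on all of $\mathbb{R}^p$ up to a factor $1+O(1/\log n)$. It then does not matter how the covariance estimator depends on the observations, or how large the shift is. Such a factor changes a Gaussian tail probability at height $\sqrt{\log n}$ only by a bounded multiple. Finally, the true distance of a noise vector is a maximum of $2^p$ normal variables, so the errors can be counted as in one dimension.

The ingredients are standard, and our contribution is their combination. The count of false positives and false negatives is the usual univariate one, as in \cite{BNST}. The union bound over sign vectors is folklore, and nearly the same tail estimate is obtained by Chernoff's method in \cite[Lemma~3.6]{LL}. Smoothness of the Cholesky factor is deduced from its recursion in, for example, \cite{Lin}. We include each of these arguments in full.

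Section~\ref{sec:method} describes the model and states the theorem, followed by two complementary results. Section~\ref{sec:disc} compares the two proofs. The whole proof of the theorem is in Appendix~\ref{app:main}. Appendix~\ref{app:compl} proves the complementary results, on which the theorem does not depend.

\section{Methods}\label{sec:method}

As in \cite{TM}, we observe
\begin{equation}\label{model}
\Xb_i=\eta_i\ab+\epb_i,\qquad i=1,\ldots,n,
\end{equation}
with unknown indicators $\eta_i\in\{0,1\}$, a shift $\ab=\ab(n)\in\mathbb{R}^p\setminus\{\bm 0\}$, and independent errors $\epb_i\sim N_p(\bm 0,\Sigma)$. The dimension $p$ and the positive definite matrix $\Sigma=(\sigma_{jk})$ are fixed. A \emph{detector} is a statistic $\hat\etab$ with values in $\{0,1\}^n$. Its Hamming risk is $\E_\etab|\etab-\hat\etab|=\sum_i\Prob_\etab(\hat\eta_i\ne\eta_i)$.

\subsection{The asymptotically exact threshold}\label{sec:main}

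\paragraph*{Sparsity conditions}
For fixed $\beta\in(0,1)$ and $0<c_0<1<c_1<\infty$, put
\[
H_{n,\beta}=\Big\{\etab\in\{0,1\}^n:\sum_i\eta_i\le c_1n^{1-\beta}\Big\},\qquad
H^\pm_{n,\beta}=\Big\{\etab\in H_{n,\beta}:\sum_i\eta_i\ge c_0n^{1-\beta}\Big\}.
\]
All $O(\cdot)$ terms below are uniform in $i$ and in $\etab\in H_{n,\beta}$.

\paragraph*{Distance measure}
Let $S=(s_{jk})$ be a symmetric estimator of $\Sigma$. Write $\Sigma=LL^\top$ and $S=\hat L\hat L^\top$ for the Cholesky factorizations, so that $L$ and $\hat L$ are lower triangular with positive diagonal. The true and estimated distances are the norms
\[
R(\xb)=\|L^{-1}\xb\|_1,\qquad \hat R(\xb)=\|\hat L^{-1}\xb\|_1 .
\]

\paragraph*{Covariance estimator}
We assume that
\begin{equation}\label{decomp}
s_{jk}=\frac1n\sum_{i=1}^n g_{jk}(\Xb_i)+b_{jk}(n)+r_{jk},
\end{equation}
where the functions $g_{jk}$ are measurable and
\begin{itemize}
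\item[(A1)] $\E g_{jk}(\Xb_i)=\sigma_{jk}$ whenever $\eta_i=0$, and $\E|g_{jk}(\Xb_i)|^4=O(1)$ for all $i$;
\item[(A2)] $b_{jk}(n)$ is nonrandom and $O(n^{-1})$;
\item[(A3)] $\E r_{jk}=0$ and $\E r_{jk}^4=O(n^{-2})$.
\end{itemize}
The $\Xb_i$ in (\ref{decomp}) may also be replaced by a training sample of size $n$ from $N_p(\bm 0,\Sigma)$, with no change in the proof.

The assumptions of \cite{TM} imply these. There, $g_{jk}(\Xb_1)$ has a finite eighth moment and $\E r_{jk}^8=O(n^{-4})$, which give our fourth-moment bounds by the Cauchy--Schwarz inequality. The first assumption is written in \cite{TM} for $\Xb_1$ and applied to all summands, which are treated as identically distributed. We have made this uniformity explicit (see Remark~\ref{rem:A1}), and we do not require the anomalous summands to be unbiased.

\paragraph*{Asymptotically exact anomaly detection}
The detector of \cite{TM} is
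\begin{equation}\label{detector}
\hat\eta_i=\mathbf{1}\Big(\hat R(\Xb_i)>\sqrt{2(p+\delta)\log n}\Big),\qquad i=1,\ldots,n.
\end{equation}
It may be defined arbitrarily when $S$ is not positive definite. The natural unit for the threshold is $\lambda_n=\sqrt{2p\log n}$, as the following tail bound shows.

\begin{lemma}\label{lem:tail}
For all $u>0$ and $n\ge2$,
\[
\Prob\big(R(\epb_i)\ge u\lambda_n\big)\le\frac{2^p\,n^{-u^2}}{u\sqrt{\log n}} .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
In model (\ref{model}), let $S$ satisfy (\ref{decomp}) with (A1)--(A3), and let $0\le\delta=\delta(n)\to0$. If
\begin{equation}\label{signal}
\liminf_{n\to\infty}\frac{\|L^{-1}\ab\|_1}{\sqrt{p\log n}}>\sqrt2\,\big(1+\sqrt{1-\beta}\big),
\end{equation}
then the detector (\ref{detector}) is exact. More precisely,
\begin{equation}\label{rate}
\sup_{\etab\in H_{n,\beta}}\E_\etab|\etab-\hat\etab|=O\bigg(\frac{n^{-\delta/p}}{\sqrt{\log n}}\bigg).
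\end{equation}
\end{theorem}

This contains \cite[Theorem~2]{TM}, which assumes in addition that $\delta\log n\to\infty$ and concludes that the lower limit of the maximum risk is zero. The order in (\ref{rate}) cannot be improved (Remark~\ref{rem:sharp}).

\begin{remark}\label{rem:A1}
Some control of the anomalous summands in (A1) is necessary. Take $p=1$, $\Sigma=1$ and $S=\frac1n\sum_iX_i^4/3$, whose standard summands have mean one and all moments finite. Let $X_1$ be an anomaly with mean $n$. Then $\hat R(X_1)\le\sqrt{3n}/|X_1|\to0$ in probability, so the anomaly is missed.
\end{remark}

\subsection{Two complementary results}\label{sec:compl}

\paragraph*{Huber-type estimator}
The proof of Theorem~\ref{thm:main} uses (A1)--(A3) only to obtain
\begin{equation}\label{good}
\Prob_\etab(G^c)=O(n^{-2}\log^4n),\qquad\text{where}\quad G=\Big\{\max_{j,k}|s_{jk}-\sigma_{jk}|\le\frac1{\log n}\Big\}.
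\end{equation}
This can be checked directly for the Huber-type estimator \cite{Maronna}, which solves
\begin{equation}\label{huber}
S=\frac1n\sum_{i=1}^n w(\Xb_i^\top S^{-1}\Xb_i)\,\Xb_i\Xb_i^\top,\qquad w(d)=\frac1c\min\Big(1,\frac qd\Big).
\end{equation}
Here $q>0$ is a fixed cut-off for the squared Mahalanobis distance, and $c=\E\min(\chi_p^2,q)/p$. In \cite[Appendix~A.2]{TM}, this estimator is analyzed by Taylor approximations for a sample without anomalies. The next statement allows anomalies of any size.

\begin{proposition}\label{prop:huber}
In model (\ref{model}), with probability $1-O(n^{-2}\log^4n)$, equation (\ref{huber}) has a positive definite solution and every such solution satisfies $\|S-\Sigma\|_2\le1/\log n$. Hence (\ref{good}), and with it Theorem~\ref{thm:main}, holds for any measurable choice of such a solution.
\end{proposition}

\paragraph*{Impossibility of exact detection}
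Theorem~3 of \cite{TM} asserts that no detector is exact on $H^\pm_{n,\beta}$ if the inequality in (\ref{signal}) is reversed and $p\le\lfloor\frac8\beta(1+\sqrt{1-\beta})-4\rfloor$. This range always includes $p=2$, where the assertion fails. Take $\Sigma=I$ and
\[
\ab=\big(\gamma\sqrt{2\log n},\,0\big)^\top,\qquad 1+\sqrt{1-\beta}<\gamma<\sqrt2\,\big(1+\sqrt{1-\beta}\big).
\]
The reversed inequality holds. Yet Theorem~\ref{thm:main}, applied to the first coordinates with $p=1$ and $S=1$, provides an exact detector. A valid statement is obtained with the Euclidean norm. It is the multivariate form of the known bound \cite[Theorem~2.5]{BIS} (see also \cite{GS}).

\begin{proposition}\label{prop:lower}
For any $p$, if $\limsup_{n\to\infty}\|L^{-1}\ab\|_2/\sqrt{\log n}<\sqrt2\,(1+\sqrt{1-\beta})$, then
\[
\liminf_{n\to\infty}\ \inf_{\tilde\etab}\ \sup_{\etab\in H^\pm_{n,\beta}}\E_\etab|\etab-\tilde\etab|\ge1,
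\]
where $\tilde\etab$ ranges over all detectors.
\end{proposition}

If all coordinates of $L^{-1}\ab$ have the same absolute value, then $\|L^{-1}\ab\|_2=\|L^{-1}\ab\|_1/\sqrt p$. The constant in (\ref{signal}) is therefore the best possible in every dimension.

\section{Discussion}\label{sec:disc}

Two changes account for the brevity of the proof. The first is the comparison of norms on the single event $G$. It replaces the separate perturbation estimates in \cite{TM} for the standard observations, the anomalous observations and the shift. Since $G$ confines $S$ to a shrinking neighborhood of $\Sigma$, differentiability at $\Sigma$ takes the place of the matrix perturbation theorems.

The second is the use of sign vectors in place of Gaussian concentration, which is also more accurate here. Write $t$ for the threshold and $m=p\sqrt{2/\pi}$ for the mean of $R(\epb_i)$. Even for known $\Sigma$, concentration about the mean bounds the expected number of false positives only by
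\[
n\,e^{-(t-m)^2/(2p)}=n^{-\delta/p}\,e^{mt/p-m^2/(2p)} .
\]
The last factor grows exponentially in $\sqrt{\log n}$. In \cite{TM} it is absorbed into a factor $1+o(1)$ in the exponent and then dropped, which the condition $\delta\log n\to\infty$ does not justify. For instance, the bound diverges for the value $\delta=1/\sqrt{\log n}$ used in the simulations there. Lemma~\ref{lem:tail} has no such loss. It establishes the theorem for the whole stated range of $\delta$, and also for $\delta=0$.

\appendix

\section{Proofs of statements in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The variable $R(\epb_i)=\max_{\bm s\in\{-1,1\}^p}\bm s^\top L^{-1}\epb_i$ is a maximum of $2^p$ variables with law $N(0,p)$. The probability is therefore at most $2^p\Phi(-u\sqrt{2\log n})$, where $\Phi$ is the standard normal distribution function. Now use $\Phi(-x)\le e^{-x^2/2}/x$ for $x>0$.
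\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $n$ is larger than a constant that does not depend on $\etab$.

\medskip\noindent
\emph{Step 1: the bound (\ref{good}).}
Fix $j,k$. The variables $Y_i=g_{jk}(\Xb_i)-\E g_{jk}(\Xb_i)$ are independent and centered, so (A1) gives
\[
\E\Big(\sum_iY_i\Big)^4=\sum_i\E Y_i^4+3\sum_{i\ne l}\E Y_i^2\,\E Y_l^2=O(n^2).
\]
By (A3), the fourth moment of $s_{jk}-\E s_{jk}=\frac1n\sum_iY_i+r_{jk}$ is then $O(n^{-2})$. At most $c_1n^{1-\beta}$ summands in (\ref{decomp}) are anomalous, so $|\E s_{jk}-\sigma_{jk}|=O(n^{-\beta})$, which is less than $1/(2\log n)$. Markov's inequality at level $1/(2\log n)$, summed over $j$ and $k$, yields (\ref{good}).

\medskip\noindent
\emph{Step 2: comparison of the norms on $G$.}
The entries of $\hat L$ are computed column by column from
\[
\hat l_{kk}=\Big(s_{kk}-\sum_{m<k}\hat l_{km}^{\,2}\Big)^{1/2},\qquad
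\hat l_{jk}=\frac1{\hat l_{kk}}\Big(s_{jk}-\sum_{m<k}\hat l_{jm}\hat l_{km}\Big),\quad j>k .
\]
At $S=\Sigma$ every radicand and denominator is positive. Hence, for $S$ near $\Sigma$, the factor $\hat L$ exists and is a smooth function of $S$. So there is a constant $K=K(\Sigma)$ such that, on $G$, the matrix $L^{-1}\hat L-I$ has $\ell_1$ operator norm at most $h:=K/\log n$. Since $L^{-1}\xb-\hat L^{-1}\xb=(L^{-1}\hat L-I)\hat L^{-1}\xb$, we have on $G$
\begin{equation}\label{compare}
(1-h)\hat R(\xb)\le R(\xb)\le(1+h)\hat R(\xb)\qquad\text{for all }\xb\in\mathbb{R}^p .
\end{equation}

\medskip\noindent
\emph{Step 3: counting the errors.}
The threshold in (\ref{detector}) equals $\tau\lambda_n$, where $\tau=\sqrt{1+\delta/p}\to1$. By (\ref{signal}), we can fix $v>\sqrt{1-\beta}$ with $1+v<\liminf_n R(\ab)/\lambda_n$. On $G$, relation (\ref{compare}) gives
\begin{align*}
\eta_i=0,\ \hat\eta_i=1\quad&\Longrightarrow\quad R(\epb_i)=R(\Xb_i)\ge(1-h)\tau\lambda_n,\\
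\eta_i=1,\ \hat\eta_i=0\quad&\Longrightarrow\quad R(\epb_i)\ge R(\ab)-R(\Xb_i)\ge R(\ab)-(1+h)\tau\lambda_n\ge v\lambda_n .
\end{align*}
On $G^c$ there are at most $n$ errors. By (\ref{good}) and Lemma~\ref{lem:tail},
\begin{align*}
\E_\etab|\etab-\hat\etab|
&\le n\Prob_\etab(G^c)+n\Prob\big(R(\epb_1)\ge(1-h)\tau\lambda_n\big)+c_1n^{1-\beta}\Prob\big(R(\epb_1)\ge v\lambda_n\big)\\
&=O\bigg(\frac{\log^4n}{n}+\frac{n^{1-(1-h)^2\tau^2}}{\sqrt{\log n}}+n^{1-\beta-v^2}\bigg).
\end{align*}
Here $1-(1-h)^2\tau^2\le-\delta/p+2h\tau^2$ and $n^{2h\tau^2}=e^{2K\tau^2}=O(1)$, so the middle term is $O(n^{-\delta/p}/\sqrt{\log n})$. The other two terms are bounded by a fixed negative power of $n$, which is of smaller order because $\delta\to0$. This proves (\ref{rate}).
\end{proof}

\begin{remark}\label{rem:sharp}
Let $\etab=\bm 0$. On $G$, by (\ref{compare}), every $i$ with $R(\epb_i)>(1+h)\tau\lambda_n$ is a false positive. Keeping a single sign vector in the proof of Lemma~\ref{lem:tail} shows that the risk is at least $n\Phi(-(1+h)\tau\sqrt{2\log n})-n\Prob_{\bm 0}(G^c)$. Since $\Phi(-x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$, this has the order stated in (\ref{rate}).
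\end{remark}

\section{Proofs of statements in Section~\ref{sec:compl}}\label{app:compl}

\begin{proof}[Proof of Proposition~\ref{prop:huber}]
We use the monotonicity of the fixed-point equation, a familiar device for M-estimators of scatter (cf.\ \cite{Maronna,RKN}). Put $\Zb_i=L^{-1}\Xb_i$ and $V=L^{-1}SL^{-\top}$. Equation (\ref{huber}) becomes
\[
V=F(V):=\frac1n\sum_i w(\Zb_i^\top V^{-1}\Zb_i)\Zb_i\Zb_i^\top .
\]
Since $w$ is nonincreasing, $F$ preserves the positive semidefinite order $\preceq$. The matrix
\[
A(t):=\frac{F(tI)}{t}=\frac1{cn}\sum_i\min\Big(\frac1t,\frac q{\|\Zb_i\|_2^2}\Big)\Zb_i\Zb_i^\top
\]
is nonincreasing in $t>0$, and its entries are averages of independent variables bounded by $q/c$. Rotational symmetry of the standard observations gives
\[
\E A(t)=\mu(t)I+O(n^{-\beta}),\qquad \mu(t)=\frac{\E\min(\chi_p^2/t,\,q)}{cp}.
\]
Here $\mu(1)=1$ and $\mu'(1)=-\E[\chi_p^2\mathbf{1}(\chi_p^2<q)]/(cp)<0$. Let $\epsilon=1/(\|\Sigma\|_2\log n)$. Then $1-\mu(1+\epsilon)$ and $\mu(1-\epsilon)-1$ are positive and of order $1/\log n$. The fourth-moment bound of Step~1 therefore shows that, with probability $1-O(n^{-2}\log^4n)$,
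\[
A(1+\epsilon)\prec I\prec A(1-\epsilon).
\]

On this event, $F$ maps the compact convex set $\{V:(1-\epsilon)I\preceq V\preceq(1+\epsilon)I\}$ continuously into itself, so it has a fixed point by Brouwer's theorem. Now let $V$ be any positive definite fixed point. If its largest eigenvalue $t$ were at least $1+\epsilon$, then
\[
V=F(V)\preceq F(tI)=tA(t)\preceq tA(1+\epsilon)\prec tI,
\]
which is impossible. In the same way, a smallest eigenvalue $t\le1-\epsilon$ would give $V\succeq tA(1-\epsilon)\succ tI$. Thus $\|V-I\|_2\le\epsilon$, and $\|S-\Sigma\|_2\le\|\Sigma\|_2\,\epsilon=1/\log n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Give $\etab$ the uniform prior on the vectors with exactly $k=\lfloor n^{1-\beta}\rfloor$ ones. These lie in $H^\pm_{n,\beta}$ for large $n$. Put $\rho=\|L^{-1}\ab\|_2$ and $T_i=\ab^\top\Sigma^{-1}\Xb_i/\rho=\rho\eta_i+\xi_i$, where the $\xi_i$ are independent $N(0,1)$ variables. The posterior is proportional to $\exp(\rho\sum_i\eta_iT_i)$. Hence the probability of $\tilde\etab=\etab$ is maximized by selecting the $k$ largest $T_i$. This rule is correct only if
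\[
\max_{i:\,\eta_i=0}\xi_i+\max_{i:\,\eta_i=1}(-\xi_i)\le\rho .
\]
The maximum of $N$ independent standard normal variables, divided by $\sqrt{2\log N}$, tends to one in probability. So the left-hand side, divided by $\sqrt{2\log n}$, tends in probability to $1+\sqrt{1-\beta}$, which exceeds $\limsup_n\rho/\sqrt{2\log n}$. Consequently, every detector makes at least one error with probability $1-o(1)$ under the prior, uniformly over detectors. Its maximum risk is at least this probability.
\end{proof}

\end{document}
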